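# Agnostic Learning Does Not Imply Learning with Noisy Labels: Separations for Convex Surrogates under LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

Natarajan, Dhillon, Ravikumar and Tewari showed that class-conditional label noise costs only a constant factor in the Rademacher bound for surrogate risk minimization. We show that nothing similar holds for running time, if learning parity with noise (LPN) is hard. For the logistic, squared, exponential and hinge losses we construct bounded classes that are agnostically learnable in polynomial time under every distribution. They are not learnable in polynomial time, even improperly, once both labels are flipped at known positive constant rates. Under subexponential LPN we obtain a complete answer for nonnegative, convex, calibrated margin losses: efficient agnostic learning implies efficient learning from noisy labels for all $[-B,B]$-valued classes if and only if the loss is affine on $[-B,B]$. The classes are artificial, the computational model is non-uniform, and the excess risk that is hard to reach tends to zero with the input size.

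## 1 Introduction

An agnostic learner must cope with arbitrary labels, so one expects it to cope with random label flips. For the zero-one loss this is true. The label-dependent costs of Natarajan et al. [2013, Theorem 9] turn any agnostic learner into one that tolerates class-conditional noise.

For a Lipschitz surrogate $\ell$, the same authors construct an unbiased estimator $\tilde\ell$ from the noisy label. Their Theorem 3 shows that minimizing its empirical average over any class recovers the noise-free risk bound, up to a factor depending on the noise rates. They discuss efficiency for linear predictors. The estimator $\tilde\ell$ places a negative weight on one label, however, so a learner designed for $\ell$ cannot simply be run on it. Could some other method give a computational counterpart of their theorem for all classes?

We show that, under LPN assumptions, none can. Our results concern surrogate risk and two-sided noise.

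1. Under LPN, efficient agnostic learning does not imply efficient learning from noisy labels for the logistic, squared or exponential loss. This holds for $[-B,B]$-valued classes for every $B>0$ (Theorem 7).
2. Under LPN, the same holds for the hinge loss for every $B>1$ (Theorem 3). Under subexponential LPN, it holds even for a class with a polynomial-time *exact* empirical risk minimizer (Theorem 4).
3. Under subexponential LPN, a nonnegative, convex, calibrated margin loss admits such a separation exactly when it is not affine on $[-B,B]$ (Theorem 9).

The logistic and squared losses satisfy the symmetry condition that makes $\tilde\ell$ convex [Natarajan et al., 2013, Lemma 4]. That condition therefore does not preserve tractability over non-convex classes. Our clean-label algorithms are unconditional, and so are the lower bounds against statistical query algorithms (Appendix B).

### 1.1 Related Work

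Random classification noise was introduced by Angluin and Laird [1988]. Parities are the standard example of a class that it appears to make hard [Kearns, 1998, Blum et al., 2003]. Parities are easy only in the realizable case, and are themselves LPN-hard to learn agnostically. Long and Servedio [2010] show that noise defeats convex potential minimization, which is a statement about particular algorithms. For margin halfspaces, Diakonikolas et al. [2023] give evidence of a polynomial gap between efficient and inefficient learning under noise. Feldman [2017] separates statistical query learning from noise-tolerant learning. We know of no earlier superpolynomial separation, for a fixed bounded loss, in which the easy side is distribution-free *agnostic* learning and the hard side is random label noise.

Losses with $\ell(t,+1)+\ell(t,-1)$ constant are known to be robust to symmetric noise [Ghosh et al., 2015, van Rooyen et al., 2015]. This is the easy direction of Theorem 9. Our converse applies to all efficient algorithms.

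We borrow several ideas. Hiding an error-correcting encoding of a secret in a concept goes back to Decatur et al. [1999]. Growing the span of examples with one label is the closure algorithm [Helmbold et al., 1992], and one-sided errors are exploited in reliable learning [Kalai et al., 2012, Kanade and Thaler, 2014]. Searching for an error-free subsample follows Kearns and Li [1993]. Combining moments with sandwiching polynomials follows Gollakota et al. [2023].

Section 2 fixes notation and Section 3 gives the reduction from LPN. Sections 4 and 5 give the two constructions. Proofs are in Appendix A.

## 2 Problem Setup and Background

Let $\ell(t,y)=\phi(yt)$, where $\phi:\mathbb R\to[0,\infty)$ is convex and differentiable at $0$ with $\phi'(0)<0$. These are the nonnegative convex classification-calibrated margin losses [Bartlett et al., 2006]. Let $t^*>0$ be the smallest minimizer of $\phi$, or $\infty$ if there is none. The risk of $f$ under $D$ is $R_{\ell,D}(f)=\mathbb E_D\,\ell(f(X),Y)$. The noisy distribution $D_\rho$ flips the label $y$ with probability $\rho_y$. The rates are known constants with $\rho_{+1}+\rho_{-1}<1$.

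A *family* is a sequence of classes $\mathcal F_k$ of functions $\{0,1\}^k\to[-B,B]$, each computed by a circuit of size $\mathrm{poly}(k)$. It is *efficiently learnable from clean labels* if some algorithm, given examples from any $D$, runs in time $\mathrm{poly}(k,1/\varepsilon)$ and with probability at least $2/3$ outputs a circuit $g$ with
$$R_{\ell,D}(g)\le\min_{f\in\mathcal F_k}R_{\ell,D}(f)+\varepsilon .$$
It is *efficiently learnable from noisy labels* if the same can be done with examples from $D_\rho$. We call a family **separating** if it is efficiently learnable from clean labels, but not from noisy labels for any fixed $\rho_{+1},\rho_{-1}>0$. Polynomially many noisy examples always suffice [Natarajan et al., 2013, Theorem 3], so any obstacle is computational.

Algorithms are randomized and may receive $\mathrm{poly}(k)$ bits of advice. We assume $\phi$ is efficiently computable and suppress rounding. Constants may depend on $\phi$, $B$ and the noise rates.

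**LPN.** For $s\in\mathbb F_2^d$ let $\chi_s(x)=(-1)^{\langle s,x\rangle}$, and let $U_s$ be the law of $(x,\chi_s(x))$ for uniform $x$. The LPN problem at rate $\tau$ asks us to distinguish, with advantage $1/2$, two sources of examples. One is $U_s$, for a random $s$, with labels flipped at rate $\tau$. The other has independent uniform labels.

The *LPN assumption* says that for no constant $\tau\in(0,1/2)$ can circuits of size $\mathrm{poly}(d)$ do this. *Subexponential LPN* says the same for size $2^{O(d^{5/6})}$. The algorithm of Blum et al. [2003] takes time $2^{O(d/\log d)}$. Our classes depend on the first $d\le k$ input bits, and $d$ is always large.

**Anchors.** An *anchor* is a point $t_0$ together with numbers $a_{+1},a_{-1}>0$ such that $-a_y\in\partial\phi(yt_0)$. Put
$$\Delta(t,y)=\frac{\ell(t,y)-\ell(t_0,y)}{a_y},\qquad \Delta_\nu(f)=\mathbb E_\nu\,\Delta(f(X),Y).$$
Convexity gives $\Delta(t,y)\ge-y(t-t_0)$, and hence
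$$\Delta(t,+1)+\Delta(t,-1)\ge0\quad\text{for all }t. \tag{1}$$
The *reweighting* of $D$ is the distribution $\nu(x,y)\propto a_yD(x,y)$. It satisfies
$$R_{\ell,D}(f)-R_{\ell,D}(t_0)=\mathbb E_D[a_Y]\;\Delta_\nu(f). \tag{2}$$

## 3 Hardness from a Small Advantage

A class has *advantage* $\omega$ if, for every $s\neq0$, it contains a function $f_s$ with $\Delta_{U_s}(f_s)\le-\omega$.

**Lemma 1.** *Let $\rho_{+1},\rho_{-1}>0$ and let $\mathcal F$ have advantage $\omega$. Suppose $\mathcal F$ can be learned from noisy labels to excess risk $\frac\omega2\min_ya_y$ in time $T$. Then LPN at some constant rate can be solved in time $\mathrm{poly}(T,d,1/\omega)$.*

The difficulty is to keep such a class learnable from *arbitrary* clean labels. It suffices to match the best empirical risk with a short hypothesis, by the following form of Occam's razor.

**Lemma 2.** *Let $L\ge\log|\mathcal F|$. Suppose an algorithm receives the reweighting $\nu$ of any sample of size $n$. Suppose that, with probability at least $9/10$, it returns a $[-B,B]$-valued $g$ described by $O(L\log n)$ bits, with $\Delta_\nu(g)\le\min_{f\in\mathcal F}\Delta_\nu(f)$. Then it learns $\mathcal F$ from $n=\mathrm{poly}(L,1/\varepsilon)$ clean examples.*

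We will handicap $f_s$ so that it beats the constant $t_0$ only when something at least as good is easy to find. If the range could grow with $d$, a large multiple of $\chi_s$ would do, since a few errors would cancel its gain. A fixed range requires more care.

## 4 Method of Dominated Predictions

In this section $B>t^*$, and $\phi$ is piecewise affine on $[-t^*,t^*]$ with finitely many pieces. The main example is the hinge loss with $B>1$.

Choose $0<t_0\le t^*<t_1\le B$ with $\phi(t_0)=\phi(t_1)$. If $\phi$ is flat to the right of $t^*$, take $t_0=t^*$. Otherwise take $t_1$ close to $t^*$ and use continuity. For small $r\in(0,t_0)$, both partial losses are affine on $[t_0-r,t_0]$. Let $a_{\pm1}$ be their absolute slopes there. Then
$$\Delta(t_0-u,y)=yu\quad(0\le u\le r),\qquad \Delta(t_1,+1)=0,\qquad \kappa:=\Delta(t_1,-1)>0 .$$
So predicting $t_1$ never improves on $t_0$, and it is costly on negative examples.

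For $V\subseteq\mathbb F_2^d$, let $f_{V,u}$ equal $t_0-u$ on $V$ and $t_1$ elsewhere. Write $\nu_\pm(V)=\nu(X\in V,\,Y=\pm1)$ and $G(V)=\nu_-(V)-\nu_+(V)$. Then
$$\Delta_\nu(f_{V,u})=\kappa\,\nu_-(V^c)-u\,G(V). \tag{3}$$
For small $u$, this is negative only if $V$ contains nearly all negative examples. Let $H_s=\{x:\chi_s(x)=-1\}$.

**Theorem 3.** *Assume LPN, and let $\phi$ and $B$ be as in this section. With $d=k$ and $u=\kappa/(4d)$, the classes $\{f_{H_s,u}:s\ne0\}$ form a separating family. Learning from noisy labels is already hard at an excess risk of order $1/k$.*

The clean learner in Theorem 3 is improper. We can make it proper and exact by favouring small subspaces. The *rank* of an affine subspace is its dimension plus one, and the empty set has rank $0$. Let $\beta^{-1}=1+1/\lceil\sqrt d\rceil$ and $u_j=\min(r,\kappa)\,\beta^j$.

**Theorem 4.** *Let $\phi$ and $B$ be as in this section and let $d=\lfloor(\log_2k)^2\rfloor$. Let $\mathcal F_k$ consist of the constant $t_0$ and the functions $f_{V,u_{\operatorname{rank}V}}$ for all affine subspaces $V$. On every sample of size $n$, an exact minimizer of the empirical $\ell$-risk over $\mathcal F_k$ can be found in time $\mathrm{poly}(k,n)$ with probability at least $9/10$. Under subexponential LPN, this family is separating.*

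## 5 Method of Decodable Handicaps

The logistic loss has no dominated prediction, and neither does the squared loss on $[-1,1]$. Every hypothesis is then Bayes optimal for some labelling, so any handicap can be cancelled by the data. We arrange that *cancelling it reveals $s$*.

For the squared loss our hypotheses are
$$f_s=\lambda h_s+\tfrac12(1+1/d)\lambda^2\chi_s ,$$
where $\lambda$ is small and $h_s$ resembles a standard Gaussian. The first term normally costs $\lambda^2$. The second recovers slightly more than that, but only if the labels agree with $\chi_s$ almost perfectly. In that case Gaussian elimination succeeds.

A distribution can reduce the cost of the first term by correlating its labels with $h_s$, or by concentrating where $h_s$ is small. We design $h_s$ so that either action lets us list-decode $s$, once the heavy points have been memorized.

Fix an integer $m\ge1$ and $\gamma\in(0,1)$ such that $W:=(d^m/\gamma)^m=2^{o(d)}$. Put
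$$K=6(2d)^{m/2},\qquad \alpha=\frac{\gamma^2}{4K^2},$$
and let $q$ be the least prime above $4dm/\alpha^3$. Let $\mathcal S$ consist of the nonempty subsets of $\mathbb F_q^2$ of size at most $m$. Put $N=|\mathcal S|$ and $M=N^2$. Then $q$, $N$ and $M$ are $\mathrm{poly}(W)$.

Let $\xi:\mathbb F_2^d\to\{\pm1\}^{\mathbb F_q^2}$ be a random map whose values are uniform and $N$-wise independent. A random polynomial of degree less than $N$ over $\mathbb F_{2^{q^2}}$ gives such a map, with description and evaluation cost $\mathrm{poly}(W)$. Reading the bits of $s$ as elements of $\mathbb F_q$, define
$$\Gamma_s=\Big\{\Big(z,\sum_{i=1}^d s_iz^{i-1}\Big):z\in\mathbb F_q\Big\},\qquad h_s(x)=\frac1{\sqrt q}\sum_{j\in\Gamma_s}\xi_j(x).$$

Let $Z$ be $q^{-1/2}$ times a sum of $q$ independent uniform signs. Call $s$ **typical** for a distribution $\mu$ if, for both labels $y$ and every real polynomial $p$ of degree at most $m$,
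$$\Big|\mathbb E_\mu\Big[1_{\{Y=y\}}\big(p(h_s(X))-\mathbb E\,p(Z)\big)\Big]\Big|\le\gamma\,\|p(Z)\|_2 . \tag{4}$$
Call $\mu$ **diffuse** if $\mu(X=x)\le1/M$ for every $x$.

**Lemma 5.** *With probability $1-2^{-\Omega(d)}$ over $\xi$, all of the following hold.*

*(a) $|h_s(x)|\le3\sqrt d$ for all $s$ and $x$.*

*(b) Every $s$ is typical for $U_s$.*

*(c) For every diffuse $\mu$ supported on $n$ examples, a list containing all $s$ that are not typical for $\mu$ can be computed in time $\mathrm{poly}(W,n)$.*

We fix such a $\xi$ as public advice. Part (c) holds even for distributions chosen with full knowledge of $\xi$.

Let $B^*=\min(B,t^*)$. Take an anchor with $|t_0|<B^*$, and choose $r>0$ with $I=[t_0-3r,t_0+3r]\subset(-B^*,B^*)$. There are constants $0<c\le C$ such that
$$cu\le\Delta(t,y)-\Delta(t+yu,y)\le Cu\qquad\text{whenever }u\ge0\text{ and }t,\,t+yu\in I. \tag{5}$$
Let $c_0=c/(4C)$ and $n_0=\lceil2d/c_0\rceil$. Write $\mathrm{err}_\mu(s)=\mu(Y\ne\chi_s(X))$.

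> **Algorithm 1** Fitting a class $\{f_s\}$ with values in a finite set $\mathcal T$
>
> Input: a reweighted sample $\nu$ and a parameter $\eta$.
>
> 1. Start with $A=\emptyset$. While some $x\notin A$ has $\nu(X=x)>\nu(X\notin A)/M$, add it to $A$.
> 2. For $x\in A$, let $g(x)$ minimize $\sum_y\nu(x,y)\Delta(t,y)$ over $t\in\mathcal T$. If $\nu(X\notin A)=0$, set $g=t_0$ elsewhere and stop.
> 3. Let $\mu$ be $\nu$ conditioned on $X\notin A$. Take as candidates the constant $t_0$ and every $f_s$ with $s$ on the list of Lemma 5(c).
> 4. Repeat $\lceil6\cdot4^{\eta n_0}\rceil$ times: draw $n_0$ examples from $\mu$, and if Gaussian elimination finds a consistent parity $\chi_{\hat s}$, add the candidate $t_0+r\chi_{\hat s}$.
> 5. Outside $A$, let $g$ equal the candidate with the least $\Delta_\mu$.

**Lemma 6.** *Let the functions $f_s$ be computable in time $\mathrm{poly}(W)$, with values in a known set $\mathcal T\subset[-B,B]$ of size $\mathrm{poly}(W)$. Let $\eta=o(1)$. Suppose that whenever $s$ is typical for $\mu$ and $\Delta_\mu(f_s)<0$,*
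$$\mathrm{err}_\mu(s)\le\eta\qquad\text{and}\qquad\Delta_\mu(f_s)\ge-cr/2 .$$
*Then Algorithm 1 learns $\{f_s\}$ from clean labels in time $\mathrm{poly}(W,2^{\eta d},1/\varepsilon)$.*

### 5.1 Smooth losses

Near a point of positive curvature, a smooth loss is a reparametrized squared loss up to third-order terms. Two moments of $h_s$ then suffice.

**Theorem 7.** *Assume LPN. Suppose that, for some $|t_0|<B^*$, the function $\phi$ is $C^3$ near $t_0$ and $-t_0$, and $\phi''(t_0)>0$. Then there is a separating $[-B,B]$-valued family. Learning it from noisy labels is already hard at an excess risk of order $k^{-7}$.*

Taking $t_0=0$ covers the logistic, squared and exponential losses for every $B>0$.

### 5.2 General convex losses

We first record the positive case, a variant of the known results discussed in Section 1.

**Lemma 8.** *If $\phi$ is affine on $[-B,B]$, then every $[-B,B]$-valued family that is efficiently learnable from clean labels is efficiently learnable from noisy labels.*

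For the converse we cannot use a Taylor expansion. We use the handicap $\operatorname{sign}(h_s)$ instead. Controlling it takes more moments, which is why the assumption is stronger.

**Theorem 9.** *Assume subexponential LPN. Let $\phi$ be any loss as in Section 2 and let $B>0$. A separating $[-B,B]$-valued family exists if and only if $\phi$ is not affine on $[-B,B]$.*

For the hinge loss, Theorem 3 and Lemma 8 already place the threshold at exactly $B=1$ under ordinary LPN.

## 6 Conclusions and Future Work

The two methods of Natarajan et al. differ in their computational reach. Label-dependent costs preserve efficient learnability for the zero-one loss. Unbiased estimators preserve the statistical bound for every Lipschitz surrogate. But under subexponential LPN, no method preserves efficiency over all bounded classes for a surrogate of the kind studied here, unless it is affine on their range.

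Three questions remain open. Our hardness results need a vanishing excess risk, and we do not know whether a constant is possible. They also need both noise rates to be positive, which excludes learning from positive and unlabeled data. Finally, our clean learners in Section 5 are improper, and we do not know an analogue of Theorem 4 for the logistic loss.

## References

- D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 1988.
- P. Bartlett, M. Jordan, and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.
- S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.
- I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 2010.
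- I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. *COLT*, 2023.
- V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.
- A. Ghosh, N. Manwani, and P. S. Sastry. Making risk minimization tolerant to label noise. *Neurocomputing*, 2015.
- A. Gollakota, A. Klivans, and P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*, 2023.
- V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 1999.
- D. Helmbold, R. Sloan, and M. Warmuth. Learning integer lattices. *SIAM J. Comput.*, 1992.
- A. Kalai, V. Kanade, and Y. Mansour. Reliable agnostic learning. *JCSS*, 2012.
- V. Kanade and J. Thaler. Distribution-independent reliable learning. *COLT*, 2014.
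- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.*, 1993.
- P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 2010.
- N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. *NIPS*, 2013.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- B. van Rooyen, A. Menon, and R. Williamson. Learning with symmetric label noise: The importance of being unhinged. *NIPS*, 2015.

## A Proofs

We use three published results.

**(F1)** [O'Donnell, 2014, Theorems 9.21 and 9.22] A polynomial $Q$ of degree at most $m$ in independent uniform signs satisfies $\|Q\|_p\le(p-1)^{m/2}\|Q\|_2$ for $p\ge2$, and $\|Q\|_2\le e^m\|Q\|_1$.

**(F2)** [Guruswami and Sudan, 1999] Let $d<q$, $J\subseteq\mathbb F_q^2$ and $t>2\sqrt{d|J|}$. All polynomials of degree at most $d$ whose graphs contain at least $t$ points of $J$ can be listed in time $\mathrm{poly}(q)$.

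**(F3)** [Diakonikolas et al., 2010] For every halfspace $H:\{\pm1\}^q\to\{\pm1\}$ and $\delta\in(0,1/2)$, there are polynomials of degree $O(\delta^{-2}\log^2(1/\delta))$ with $p_-\le H\le p_+$ on the cube and $\mathbb E[p_+-p_-]\le\delta$ under the uniform distribution.

*Proof of Lemma 1.* Let $\pi_y\propto1/a_y$ be a distribution on labels. For $s\ne0$, let $D_s$ draw $Y\sim\pi$ and then draw $X$ uniformly from $\{x:\chi_s(x)=Y\}$. The reweighting of $D_s$ is $U_s$.

We first simulate noisy examples from $D_s$. Let $Q(y,\tilde y)=\pi_y\,P(\tilde Y=\tilde y\mid Y=y)$. All four entries are positive. Apply the unbiased estimator of Natarajan et al. to $Q$:
$$\tilde Q(z,\tilde y)=\frac{(1-\tau)Q(z,\tilde y)-\tau Q(-z,\tilde y)}{1-2\tau}.$$
For a small enough constant $\tau>0$, the entries of $\tilde Q$ are positive and its row sums are below $1$. Given an LPN example $(x,z)$ at rate $\tau$, emit $(x,\tilde y)$ with probability $\tilde Q(z,\tilde y)$, and otherwise discard it. Since $\mathbb E[\tilde Q(z,\tilde y)\mid x]=Q(\chi_s(x),\tilde y)$, an example is emitted with probability $1/2$. Its law is then exactly $(D_s)_\rho$.

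Run the learner on the emitted examples. With probability at least $2/3$, by (2), its output satisfies
$$\Delta_{U_s}(g)\le\Delta_{U_s}(f_s)+\omega/2\le-\omega/2 .$$
Let $\Lambda=\max_y\ell(t_0,y)/a_y$, so that $\Delta\ge-\Lambda$. The truncation $\bar\Delta=\min(\Delta,\Lambda)$ still satisfies (1). Put
$$\psi(x)=\bar\Delta(g(x),-1)-\bar\Delta(g(x),+1).$$
Then $|\psi|\le2\Lambda$, and (1) gives $\Delta(g(x),y)\ge\bar\Delta(g(x),y)\ge-y\psi(x)/2$. Therefore
$$\mathbb E_x[\chi_s(x)\psi(x)]\ge\omega . \tag{6}$$

On fresh LPN examples, $z\psi(x)$ thus has mean at least $(1-2\tau)\omega$. On uniformly labelled examples it has mean $0$, whatever $g$ is. (If the learner exceeds time $T$, we stop it and take $g=t_0$.) A threshold test on $O(\omega^{-2})$ fresh examples errs with probability at most $1/20$ in each case. Also, $O(T)$ LPN examples supply the learner except with probability $1/20$. The distinguishing advantage is at least $2/3-3/20-2^{-d}\ge1/2$. □

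*Proof of Lemma 2.* By (2), the empirical $\ell$-risk of $g$ is at most that of every $f\in\mathcal F$. The loss is bounded on $[-B,B]$. Apply Hoeffding's inequality with a union bound over $\mathcal F$ and all possible outputs. With probability at least $9/10$, all their empirical risks are within $O(\sqrt{L\log n/n})$ of their true risks. □

*Proof of Theorem 3.* By (3), $\Delta_{U_s}(f_{H_s,u})=-u/2$. Lemma 1 gives the hardness.

For the clean learner we build a random *chain* of affine subspaces. Start with $V_0=\emptyset$. While $\nu_-(V_i^c)>0$, draw a negative example outside $V_i$ with probability proportional to $\nu$. Let $V_{i+1}$ be the affine hull of this point and $V_i$. Then $V_i$ has rank $i$. The candidates are the functions $g_i=t_0-2u\,1_{V_i}$, which satisfy $\Delta_\nu(g_i)=-2uG(V_i)$.

Let $f_{H_s,u}$ minimize $\Delta_\nu$ over the class. If its value is nonnegative, $g_0$ is at least as good. Otherwise (3) gives $G:=G(H_s)>0$ and $\nu_-(H_s^c)<G/(4d)$.

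Suppose $V_i\subseteq H_s$ and $\nu_-(H_s\setminus V_i)>G/2$. The next draw then falls outside $H_s$ with probability at most $1/(2d)$. Since $H_s$ has rank $d$, there are at most $d$ such draws. So with probability at least $1/2$, some $V_i\subseteq H_s$ has $\nu_-(H_s\setminus V_i)\le G/2$. Then $G(V_i)\ge G/2$, and
$$\Delta_\nu(g_i)\le-uG\le\Delta_\nu(f_{H_s,u}).$$
Build four independent chains and return the best candidate. It has $O(d^2)$ bits, so Lemma 2 applies. □

*Proof of Theorem 4.* The advantage is $u_d/2=\Omega(e^{-\sqrt d})$. By Lemma 1, an efficient noisy learner would solve LPN in time $2^{O(\sqrt d)}$.

By (2), it remains to minimize $\Delta_\nu$ exactly. Suppose the constant $t_0$ is not optimal. Let $V$, of rank $j$, be an optimal subspace. By (3),
$$\kappa\,\nu_-(V^c)<u_jG(V).$$
Let $V'\subsetneq V$ be an affine subspace of rank $i$, and put $w=\nu_-(V\setminus V')$. Optimality of $V$ and the inequality $G(V')\ge G(V)-w$ give
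$$\kappa w\ \ge\ u_iG(V')-u_jG(V)\ \ge\ (u_i-u_j)G(V)-u_iw .$$
Since $u_i\le\kappa$, it follows that $2w>(\beta^{-(j-i)}-1)\,\nu_-(V^c)$. In particular $w>0$.

If the chain from the previous proof is at $V'$, its next point therefore lies in $V$ with probability
$$\frac{w}{w+\nu_-(V^c)}\ \ge\ \frac{1-\beta^{j-i}}{1+\beta^{j-i}}\ \ge\ (1-\beta^{j-i})^2 .$$
So the chain passes through $V$ with probability at least $\prod_{l\ge1}(1-\beta^l)^2$. This is $2^{-O(\sqrt d)}$, because
$$-\sum_{l\ge1}\ln(1-\beta^l)=\sum_{p\ge1}\frac1{p(\beta^{-p}-1)}\le\lceil\sqrt d\rceil\sum_{p\ge1}\frac1{p^2}.$$
Build $2^{O(\sqrt d)}=\mathrm{poly}(k)$ chains, and return the best function among $t_0$ and those encountered. Lemma 2 gives learnability from clean labels. □

*Proof of Lemma 5.* By Hoeffding's inequality, (a) fails with probability at most $2\cdot4^de^{-9d/2}$.

For $S\in\mathcal S$ put $\Phi_S(x)=\prod_{j\in S}\xi_j(x)$. Given $\mu$ and a label $y$, let
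$$\sigma=\mathbb E_\mu\big[1_{\{Y=y\}}\Phi(X)\big]\in\mathbb R^{\mathcal S}.$$
If $\deg p\le m$, then $p(h_s(x))$ is a symmetric polynomial of degree at most $m$ in the signs $\xi_j(x)$, $j\in\Gamma_s$. Its multilinear expansion has constant term $\mathbb E\,p(Z)$. The left side of (4) therefore equals
$$\Big|\sum_{S\in\mathcal S,\ S\subseteq\Gamma_s}\hat p_{|S|}\,\sigma_S\Big|,\qquad\text{where}\quad\sum_{S\in\mathcal S,\ S\subseteq\Gamma_s}\hat p_{|S|}^{\,2}\le\|p(Z)\|_2^2 . \tag{7}$$

*Part (b).* For $\mu=U_s$, each $\sigma_S$ is $2^{-d}$ times a sum of at most $2^d$ four-wise independent uniform signs. Hence $\mathbb E\,\sigma_S^4\le3\cdot4^{-d}$. Apply Markov's inequality with a union bound over $s$, $y$ and $S$. Except with probability $6N^3\gamma^{-4}2^{-d}=2^{-\Omega(d)}$, every $|\sigma_S|$ is at most $\gamma/\sqrt N$. Then $\|\sigma\|\le\gamma$, and Cauchy–Schwarz in (7) proves (b).

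*Part (c): a norm bound.* Fix a unit vector $w\in\mathbb R^{\mathcal S}$. For each $x$, the quantity $\langle w,\Phi(x)\rangle$ is a polynomial of degree at most $m$ in uniform signs, with second moment $1$. Call $x$ *large* for $w$ if $|\langle w,\Phi(x)\rangle|>2(2d)^{m/2}$. By (F1) with exponent $2d$ and Markov's inequality, this has probability at most $4^{-d}$.

By $N$-wise independence, the probability that some $N$ distinct points are all large for $w$ is at most $2^{dN}4^{-dN}$. Take a $1/2$-net of the unit sphere with at most $5^N$ elements. Except with probability $(5\cdot2^{-d})^N$, every net vector has fewer than $N$ large points.

Assume this event. Since $\|\Phi(x)\|=\sqrt N$, every diffuse $\mu$ and every net vector $w$ satisfy
$$|\langle w,\sigma\rangle|\le2(2d)^{m/2}+N\sqrt N/M\le K/2 .$$
Hence $\|\sigma\|\le K$ for all diffuse $\mu$ and both labels.

*Part (c): decoding.* For each label, compute
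$$J=\Big\{j\in\mathbb F_q^2:\ \sum_{S\ni j}\sigma_S^2\ge\frac{\gamma^2}{4q}\Big\}.$$
Each $S$ has at most $m$ elements, so $|J|\le4qmK^2/\gamma^2=mq/\alpha$. The choice of $q$ gives $\alpha q>2\sqrt{d|J|}$. By (F2) we can list all $s$ with $|\Gamma_s\cap J|\ge\alpha q$. Output the union of the two lists.

Suppose $s$ is on neither list. Fix a label and split the sum in (7) into two parts.

- The sets $S\subseteq\Gamma_s$ that contain a point outside $J$ have $\sum\sigma_S^2\le q\cdot\gamma^2/(4q)$. By Cauchy–Schwarz they contribute at most $\frac\gamma2\|p(Z)\|_2$.
- Among the subsets of $\Gamma_s$ of any given positive size, at most a fraction $\alpha$ lie inside $J$. The coefficients depend only on the size, so these sets have $\sum\hat p_{|S|}^{\,2}\le\alpha\|p(Z)\|_2^2$. They contribute at most $K\sqrt\alpha\,\|p(Z)\|_2=\frac\gamma2\|p(Z)\|_2$.

Thus $s$ is typical for $\mu$. □

*Proof of Lemma 6.* Each addition in Step 1 multiplies $\nu(X\notin A)$ by less than $1-1/M$. A nonzero value of this mass is $\Omega(1/n)$. Hence $|A|=O(M\log n)$, and $g$ is described by $\mathrm{poly}(W)\log n$ bits. The distribution $\mu$ is diffuse by construction.

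Let $f_s$ minimize $\Delta_\nu$. Step 2 makes $g$ at least as good as $f_s$ at each point of $A$. By Lemma 2, it suffices to show that, with probability at least $9/10$, some candidate has $\Delta_\mu$ at most $\Delta_\mu(f_s)$.

If $s$ is not typical for $\mu$, then $f_s$ is itself a candidate. If $\Delta_\mu(f_s)\ge0$, the constant $t_0$ works. In the remaining case, $\mathrm{err}_\mu(s)\le\eta$ and $\Delta_\mu(f_s)\ge-cr/2$.

In one round of Step 4, all examples agree with $\chi_s$ with probability at least $(1-\eta)^{n_0}\ge4^{-\eta n_0}$. Some parity with error above $c_0$ is consistent with them with probability at most $2^de^{-c_0n_0}\le e^{-d}$. Since $\eta=o(1)$, the round finds $\hat s$ with $\mathrm{err}_\mu(\hat s)\le c_0$ with probability at least $\frac124^{-\eta n_0}$. So some round does, except with probability $e^{-3}<1/10$. For this $\hat s$, (5) gives
$$\Delta_\mu(t_0+r\chi_{\hat s})\le-(1-c_0)cr+c_0Cr\le-cr/2\le\Delta_\mu(f_s).\qquad\square$$

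*Proof of Theorem 7.* Take $d=k$, $m=2$ and $\gamma=d^{-5}$, so that $W=\mathrm{poly}(d)$. Let $a_y=-\phi'(yt_0)$. Define $b$ and $b'$ by $b+yb'=\phi''(yt_0)/(2a_y)$ for $y=\pm1$. Then $b>0$, and Taylor's theorem gives
$$\Delta(t_0+u,y)=-yu+(b+yb')u^2+O(|u|^3).$$
Substituting $u=v+b'v^2$ yields
$$\Delta(t_0+v+b'v^2,\,y)=-yv+bv^2+O(|v|^3).$$

With $\lambda=d^{-3}$, define
$$v_s=\lambda h_s+(1+1/d)\,b\lambda^2\chi_s,\qquad f_s=t_0+v_s+b'v_s^2 .$$
By Lemma 5(a), $|v_s|=O(\lambda\sqrt d)$. So the functions $f_s$ take their values in a known subset of $I$ with at most $2(q+1)$ elements. For any $\mu$,
$$\Delta_\mu(f_s)=-\lambda\,\mathbb E_\mu[Yh_s]-(1+1/d)\,b\lambda^2\big(1-2\,\mathrm{err}_\mu(s)\big)+b\lambda^2\,\mathbb E_\mu[h_s^2]+O(\lambda^3d^{3/2}).$$

If $s$ is typical for $\mu$, then (4) gives $|\mathbb E_\mu[Yh_s]|\le2\gamma$ and $|\mathbb E_\mu[h_s^2]-1|\le4\gamma$. Hence
$$\Delta_\mu(f_s)=b\lambda^2\Big(2(1+1/d)\,\mathrm{err}_\mu(s)-\frac1d+O(d^{-3/2})\Big). \tag{8}$$
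This is at least $-o(1)$, and it is negative only if $\mathrm{err}_\mu(s)\le1/d$. Lemma 6 with $\eta=1/d$ gives a polynomial-time clean learner.

By Lemma 5(b), equation (8) also applies to $U_s$, where the error is zero. The class therefore has advantage $bd^{-7}/2$, and Lemma 1 completes the proof. □

*Proof of Lemma 8.* Replace each noisy label $\tilde Y$ by a random sign $Y'$ with conditional mean $(\tilde Y+\rho_{+1}-\rho_{-1})/2$. Then $\mathbb E[Y'\mid X,Y]=\theta Y$, where $\theta=(1-\rho_{+1}-\rho_{-1})/2$. If $D'$ is the law of $(X,Y')$, every $g$ satisfies
$$R_{\ell,D'}(g)=\theta R_{\ell,D}(g)+(1-\theta)\,\mathbb E\,\frac{\phi(g(X))+\phi(-g(X))}2\ \ge\ \theta R_{\ell,D}(g)+(1-\theta)\phi(0).$$
Equality holds for all $[-B,B]$-valued functions, and so for all members of the class. Running the clean learner on $D'$ with accuracy $\theta\varepsilon$ therefore gives excess risk at most $\varepsilon$ under $D$. □

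*Proof of Theorem 9.* Lemma 8 gives one direction. For the other, suppose $\phi$ is not affine on $[-B,B]$. If it is affine on $[-B^*,B^*]$, then $B>t^*$ and Theorem 3 applies. Otherwise some $t_0\in(-B^*,B^*)$ has no neighbourhood on which $\phi$ is affine. Use this point as the anchor, with any choice of subgradients.

*The sign of $h_s$ is nearly balanced.* Let $\delta=d^{-1/6}$. Apply (F3) to the majority of $q$ signs, and average the resulting polynomials over permutations of the coordinates. This gives univariate polynomials with $p_-\le\operatorname{sign}\le p_+$ on the support of $Z$ and $\mathbb E[p_+(Z)-p_-(Z)]\le\delta$. Their degree is at most some $m=O(d^{1/3}\log^2d)$ that does not depend on $q$. Use this $m$ and $\gamma=\delta e^{-m}/2$ in Lemma 5. Then $\log W=O(d^{2/3}\log^5d)$.

Since $q$ is odd, $\mathbb E\operatorname{sign}(Z)=0$. Thus $|\mathbb E\,p_\pm(Z)|\le\delta$ and $\|p_\pm(Z)\|_1\le2$. By (F1), $\|p_\pm(Z)\|_2\le2e^m$. Applying (4) to $p_+$ and $p_-$, we find that every $s$ typical for $\mu$ satisfies
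$$\big|\mathbb E_\mu\big[1_{\{Y=y\}}\operatorname{sign}h_s(X)\big]\big|\le2\delta\qquad(y=\pm1). \tag{9}$$

*The class.* For $u\in[0,2r]$ put
$$\Psi_y(u)=\tfrac12\big[\Delta(t_0+r+yu,\,y)+\Delta(t_0-r+yu,\,y)\big].$$
Convexity gives $\Psi_y(0)\ge0$. Moreover $\Psi_{+1}(0)>0$, because $\phi$ is not affine on $[t_0-r,t_0+r]$. By (5), $\Psi_y$ is $C$-Lipschitz and $\Psi_y(2r)\le-2cr$.

Let $\omega=4Cr\delta$. For large $d$ we can choose $u_y\in[0,2r]$ with $\Psi_y(u_y)=-2\omega$. Then $u_{+1}\ge\Psi_{+1}(0)/C$. Define
$$f_s(x)=t_0+r\operatorname{sign}h_s(x)+\chi_s(x)\,u_{\chi_s(x)} .$$
These functions take at most four values, all in $I$.

If $y=\chi_s(x)$, then $\Delta(f_s(x),y)=-2\omega+e_y\operatorname{sign}h_s(x)$, for a number $e_y$ with $|e_y|\le Cr$. If $y\ne\chi_s(x)$, the prediction is moved by $u_{+1}+u_{-1}$ in the direction $-y$. By (5), this adds at least the positive constant $c_1=c\,\Psi_{+1}(0)/C$ to the same expression.

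For typical $s$, the terms involving $e_y$ contribute at most $\omega$ in absolute value to $\Delta_\mu(f_s)$, by (9). Together with Lemma 5(b), this gives
$$\Delta_\mu(f_s)\ge c_1\,\mathrm{err}_\mu(s)-3\omega\quad\text{if $s$ is typical for $\mu$},\qquad\quad \Delta_{U_s}(f_s)\le-\omega .$$

*Conclusion.* Lemma 6 applies with $\eta=3\omega/c_1=O(d^{-1/6})$. It gives a clean learner with running time $\mathrm{poly}(2^{d^{5/6}},1/\varepsilon)$. Take $d=\lfloor(\log_2k)^{6/5}\rfloor$, so that this is $\mathrm{poly}(k,1/\varepsilon)$. The class has advantage $\omega$. By Lemma 1, an efficient noisy learner would solve LPN in time $2^{O(d^{5/6})}$. □

## B Statistical Queries

A statistical query algorithm chooses functions $\varphi(x,y)\in[-1,1]$ and receives their expectations up to an additive tolerance. Against such algorithms our lower bounds need no assumption. The argument is the classical one for parities [Kearns, 1998].

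**Theorem 10.** *Let $\mathcal F$ have advantage $\omega=2^{-o(d)}$, as all the classes constructed above do. No algorithm making at most $2^{d/4}$ queries of tolerance $2^{-d/4}$, to either $D$ or $D_\rho$, learns $\mathcal F$ to excess risk $\frac\omega2\min_ya_y$.*

*Proof.* A query to $D_\rho$ is a query to $D$ after averaging over the noise. Take $D=D_s$ from the proof of Lemma 1, for a uniformly random $s\ne0$. For a query $\varphi$, put $\varphi_0(x)=\sum_y\pi_y\varphi(x,y)$ and $\varphi_1(x)=\sum_yy\,\pi_y\varphi(x,y)$. Then $|\varphi_1|\le1$ and
$$\mathbb E_{D_s}\varphi=\mathbb E_x\varphi_0+\mathbb E_x[\chi_s\varphi_1].$$

Let the oracle answer $\mathbb E_x\varphi_0$ whenever that is within tolerance. Fix the algorithm's random bits, and consider the run in which every answer has this form. By Parseval's identity, each answer is valid for all but $2^{d/2}$ values of $s$. So this run occurs for all but $2^{3d/4}$ values of $s$.

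The output of this run succeeds for $s$ only if (6) holds. By Parseval's identity again, that happens for at most $4\Lambda^2/\omega^2=2^{o(d)}$ values of $s$. The success probability is therefore $2^{-\Omega(d)}$. □
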